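# Data-driven Unknown-input Observers from Separate Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven unknown-input observers (UIOs) are designed from an experiment that logs inputs, outputs and states together. We ask which of these signals really have to be logged together, given that an unknown input cannot be replayed. We consider noiseless, persistently exciting experiments on a controllable plant of known dimensions that admits a UIO. Each experiment logs a subset of the signals, and one logs all known inputs and outputs. Under a regularity condition, one rank test on the data decides whether the state can be estimated, and yields a UIO when it can. For generic plants with $n$ states, $q$ known and unknown inputs in total, and more outputs than unknown inputs, the test reduces to a counting condition on the subsets when $n>(q-1)^2$. When $n>(q-1)(2q-1)$ it reduces to connectivity: the experiments with more than $q$ signals must cover all signals and be linked by overlaps, and one scalar signal per overlap is enough. We illustrate the results on a DC microgrid.

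## I. Introduction

Unknown-input observers reconstruct the state of a linear plant whatever disturbance acts on it. Their model-based theory is classical [2], [3]. Turan and Ferrari-Trecate [1] showed how to obtain one from a historical record of inputs, outputs and states. Disarò and Valcher [4] then proved that an informative record of this kind yields a UIO whenever the model does. Later work covers reduced-order observers [5], descriptor systems [6], and moving horizon estimation with slowly sampled states [7]. In all these works the states are logged in the same experiment as the inputs and outputs.

The motivation given in [1] suggests a different situation. There, the states are measured in a laboratory with costly sensors, reach the observer through a separate medium, and serve several copies of the plant. Their role is to fix the state basis. One may then hold a state record from one experiment and an input-output record from another, or several records that each contain a few states. Without unknown inputs, one could replay the input and merge the records. With unknown inputs this is impossible. Do separate records still fix the basis?

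Related problems have been studied elsewhere. The recovery of a $q$-dimensional subspace from coordinate projections is well understood [8], [9], and two projections need $q$ common coordinates. In neuroscience, partial recordings are "stitched" using a stochastic model. Nonnenmacher, Turaga and Macke [10] observed that dynamics reduce the required overlap, and [11] gives coverage conditions for local identifiability. These arguments use noise statistics to identify the state matrix. With an arbitrary unknown input, that matrix is determined only up to feedback. Gleizer [12] describes the unknown-input matrices that share an output behavior, once the nominal model is known. Finally, [13] recovers a system from the annihilators of fully observed Hankel submatrices. In our setting these annihilators can define a system strictly larger than the plant.

Our approach is to look only at *short* signals that are compatible with every record. Under the assumptions of Section II, we prove the following.

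- The state can be estimated if and only if these signals form a space of the smallest possible dimension. They then serve as complete historical data for the design. Otherwise no estimator works, linear or not.
- For generic plants with more outputs than unknown inputs and $n>(q-1)^2$, this holds if and only if the logged subsets satisfy an explicit partition inequality.
- For such plants with $n>(q-1)(2q-1)$, the inequality amounts to coverage and connectivity. This bound on $n$ is sharp.

Section II states the problem, and Section III gives the test and the observer. Section IV treats generic plants, Section V presents the microgrid example, and Section VI concludes.

### Notation

$M^\dagger$ is the pseudoinverse of $M$. An *$L$-window* of a sequence is a stack of $L$ consecutive samples. The Hankel matrix $\mathcal H_L(w)$ has the $L$-windows of $w$ as columns, and $w$ is *persistently exciting of order $L$* if this matrix has full row rank. A sequence that vanishes in the remote past is identified with the formal series $w(\lambda)=\sum_t w_t\lambda^t$, so that $\lambda$ is the delay. A property is *generic* if it holds outside a proper algebraic set.

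## II. Problem Formulation

The plant $\mathcal G$ is
$$x_{t+1}=Ax_t+Bu_t+Ed_t,\qquad y_t=Cx_t, \tag{1}$$
with state $x_t\in\mathbb R^n$, known input $u_t\in\mathbb R^m$, unknown input $d_t\in\mathbb R^{m_d}$ and output $y_t\in\mathbb R^p$. The dimensions are known and the matrices are not. Put $q=m+m_d$, $v=(u,y)$ and $w=(u,y,x)$. The scalar entries of $w$ are called *channels*. For a set $\Gamma$ of channels, $w_\Gamma$ is the corresponding part of $w$, and $\mathfrak B^L_\Gamma$ is the space of $L$-windows of $w_\Gamma$ over all trajectories of $\mathcal G$.

A *UIO* is a recursion
$$\hat x_{t+1}=T_1u_t+T_2y_t+T_3y_{t+1}+T_4\hat x_t \tag{2}$$
such that $\hat x_t-x_t\to0$ for every trajectory and every $\hat x_0$. The substitution $z_t=\hat x_t-T_3y_t$ gives the form used in [1], [4].

**Assumption 1.** The pair $(A,[B~E])$ is controllable, $CE$ has full column rank, and $(\bar A,C)$ is detectable, where $\bar A=(I-E(CE)^\dagger C)A$.

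For $E$ of full column rank, the last two conditions characterize the existence of a UIO [2], [4]. Take $T_3=E(CE)^\dagger$, $T_1=(I-T_3C)B$, and $T_2$ such that $T_4=\bar A-T_2C$ is Schur stable. Then every trajectory satisfies
$$x_{t+1}=T_1u_t+T_2y_t+T_3y_{t+1}+T_4x_t. \tag{3}$$
Assumption 1 is preserved by small perturbations of the matrices.

The historical data come from experiments $k=0,\dots,r$. Experiment $k$ logs a set $\Gamma_k$ of channels over a finite interval and produces the *record* $\bar w^k$. No relation is assumed between the initial states or the inputs of different experiments. Throughout, $\Gamma_0$ contains all channels of $v$, since the observer has access to them anyway. The setting of [1] is $r=0$ with all channels in $\Gamma_0$.

**Assumption 2.** In each experiment, $(u,d)$ is persistently exciting of order $2n+1$.

By the Fundamental Lemma [14], [15, Thm. 1], if a controllable system of order $n$ has an input that is persistently exciting of order $n+L$, then the $L$-windows of that trajectory span those of all trajectories. Hence
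$$\operatorname{range}\mathcal H_{n+1}(\bar w^k)=\mathfrak B^{n+1}_{\Gamma_k}. \tag{4}$$

**Definition 3.** A plant of the form (1), with the same dimensions as $\mathcal G$, is *consistent* if it can produce every record for some values of the unlogged signals. The records are *informative* if one recursion (2) is a UIO for all consistent plants.

For a set $\Gamma$, let $H_\Gamma$ stack the rows of $C$ and $I_n$ that give its output and state channels. Let $G_\Gamma$ collect the columns of $[B~E]$ whose inputs are not in $\Gamma$.

**Definition 4.** A set $\Gamma$ is an *anchor* if $H_\Gamma G_\Gamma$ has full column rank and every trajectory with $w_\Gamma=0$ on $[0,n-1]$ has $x_0=0$.

**Assumption 5.** Some $\Gamma_k$ is an anchor. For every $k$, the transfer matrix from $(u,d)$ to $w_{\Gamma_k}$ has normal rank $\min(q,|\Gamma_k|)$.

**Remark 6.** The rank requirement holds whenever $H_\Gamma G_\Gamma$ has full rank. Indeed, after dividing its output and state rows by $\lambda$, the transfer matrix at $\lambda=0$ is block triangular with diagonal blocks $I$ and $H_\Gamma G_\Gamma$. In particular, Assumption 5 follows from Assumption 1 if $[B~E]$ has full column rank, $r=1$, and $\Gamma_1$ contains all states. Thus $(A,E,C)$ may have invariant zeros. Lemma 14 shows that Assumption 5 holds generically for any sets $\Gamma_k$ when $p>m_d$ and $n\ge q$.

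## III. Data-Driven UIO from Separate Records

We proceed in four steps. Lemma 8 describes a plant by $q$ short trajectories. Lemma 9 translates compatibility with a record into algebra. Lemma 10 shows that every consistent plant has short trajectories of the same lengths. Theorem 11 then gives the test and the observer.

Let $\kappa=\kappa_1\ge\dots\ge\kappa_q\ge0$ be the controllability indices of $(A,[B~E])$. They sum to $n$. Put
$$N=q(\kappa+1)-n .$$

**Definition 7.** A signal on $\mathbb Z$ has *width $\ell$* if its inputs vanish outside $[0,\ell]$ and its outputs and states vanish outside $[1,\ell]$. A *pulse* is a trajectory of finite width, and $\mathcal P$ is the space of pulses of $\mathcal G$ of width $\kappa$. We write $\mathcal C$ for the space of all signals $\omega=(u,y,x)$ of width $\kappa$ such that, for each $k$, every $(n+1)$-window of $\omega_{\Gamma_k}$ lies in $\operatorname{range}\mathcal H_{n+1}(\bar w^k)$.

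The space $\mathcal C$ is computed from the data as the kernel of one matrix. By (4), $\mathcal P\subseteq\mathcal C$.

Pulses $w^1,\dots,w^q$ of widths $\kappa_1,\dots,\kappa_q$, with unknown inputs $d^1,\dots,d^q$, form a *pulse basis* if
$$\{(x^i_t,u^i_t,d^i_t):1\le i\le q,\ 0\le t\le\kappa_i\}\ \text{is a basis of }\mathbb R^{n+q}. \tag{5}$$
Since $x^i_0=0$, the vectors $(u^i_0,d^i_0)$ then form a basis of $\mathbb R^q$, and the vectors $x^i_t$ with $1\le t\le\kappa_i$ form a basis of $\mathbb R^n$.

**Lemma 8.**

1. Under Assumption 1, $\mathcal G$ has a pulse basis.
2. If a plant has a pulse basis, its trajectories on $t\ge0$ are the restrictions of the sums $\sum_if_i(\lambda)w^i(\lambda)$, where the $f_i$ are formal Laurent series. The $N$ signals $\lambda^jw^i$, $0\le j\le\kappa-\kappa_i$, form a basis of its pulses of width $\kappa$.
3. Any signals $(w^i,d^i)$ of widths $\kappa_i$ that satisfy (5) form a pulse basis of a unique plant, which depends continuously on them.

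*Proof.* 1) After a state feedback and changes of state and input coordinates, the plant consists of delay chains of lengths $\kappa_i$ [16]. Apply a unit impulse to each chain. The transformation acts invertibly on $(x,u,d)$, so (5) holds in the original coordinates.

2) From a given trajectory, subtract the combination of shifted pulses that matches $(x_0,u_0,d_0)$. The remainder has $x_1=0$. A combination of the $\lambda w^i$ cancels its inputs at time $1$, and so on. This proves the first claim. Pulses of width $\kappa$ correspond to inputs on $[0,\kappa]$ that steer $x_0=0$ to $x_{\kappa+1}=0$. Every state is reachable in $\kappa+1$ steps, so these inputs form a space of dimension $N$. The listed shifts are independent because the $(u_0^i,d_0^i)$ are.

3) Define $[A~B~E]$ by $(x^i_t,u^i_t,d^i_t)\mapsto x^i_{t+1}$, and $C$ by $x^i_t\mapsto y^i_t$. ∎

Let $\mathcal W_\Gamma$ be the span of $w^1_\Gamma(\lambda),\dots,w^q_\Gamma(\lambda)$ over the field $\mathbb R(\lambda)$. The matrix with columns $(u^i,d^i)(\lambda)$ is invertible at $\lambda=0$. Hence $\mathcal W_\Gamma$ is the column space of the transfer matrix from $(u,d)$ to $w_\Gamma$.

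**Lemma 9.** Consider a plant with a pulse basis, and a finitely supported signal $\omega$ on the channels $\Gamma$. If $\omega\in\mathcal W_\Gamma$, then its $L$-windows lie in $\mathfrak B^L_\Gamma$ for all $L$. Conversely, if its $(n+1)$-windows lie in $\mathfrak B^{n+1}_\Gamma$, then $\omega\in\mathcal W_\Gamma$.

*Proof.* A row $\eta=[\eta_0\ \cdots\ \eta_{L-1}]$ annihilates all $L$-windows of $\omega$ exactly when $(\sum_j\eta_j\lambda^{-j})\,\omega(\lambda)=0$. By Lemma 8, the windows of the $w^i_\Gamma$ span $\mathfrak B^L_\Gamma$. So $\eta$ annihilates $\mathfrak B^L_\Gamma$ exactly when $\sum_j\eta_j\lambda^{-j}$ annihilates $\mathcal W_\Gamma$. This gives the first claim.

For the converse, let the columns of $W$ be a basis of $\mathcal W_\Gamma$ chosen among the $w^i_\Gamma$, and let $\rho$ be their number. Then $\omega\in\mathcal W_\Gamma$ exactly when all minors of order $\rho+1$ of $[W~\omega]$ vanish. Each minor is a linear form in $\omega$ that annihilates $\mathcal W_\Gamma$. Its coefficients are polynomials of degree at most $\sum_i\kappa_i=n$. After division by $\lambda^n$, it is a row $\eta$ as above with $L=n+1$. ∎

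**Lemma 10.** Let Assumptions 1 and 2 hold, let $\Gamma=\Gamma_k$ be an anchor, and let $\mathcal G'$ be a consistent plant, possibly $\mathcal G$ itself. Every signal of width $\ell$ whose $(n+1)$-windows lie in $\mathfrak B^{n+1}_\Gamma$ is the $\Gamma$-part of a unique pulse of $\mathcal G'$ of width $\ell$. The pulses obtained from $w^1_\Gamma,\dots,w^q_\Gamma$ form a pulse basis of $\mathcal G'$.

*Proof.* Let $L\in\{n,n+1\}$. For either plant, an $L$-window of $w_\Gamma$ is a linear function of the following parameters: the first state, all inputs at the first $L-1$ instants, and the logged inputs at the last instant. For $\mathcal G$ this function is injective, by Definition 4. By (4), its range is contained in the range for $\mathcal G'$. Both plants have the same number of parameters. Hence the function is injective for $\mathcal G'$ too, and the ranges coincide.

Each window $[t,t+n]$ of the given signal therefore determines a state $x'_t$ and inputs $(u'_t,d'_t)$ of $\mathcal G'$. Injectivity on the window $[t+1,t+n]$ shows that the resulting successor state is $x'_{t+1}$. We obtain a unique trajectory of $\mathcal G'$ on $\mathbb Z$ with the given $\Gamma$-part.

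Windows starting after $\ell$ are zero, so this trajectory vanishes after $\ell$. A window ending at $t\le0$ is zero except possibly for its last logged inputs. By injectivity, the state vanishes for $t\le0$ and the inputs vanish for $t<0$. So the trajectory has width $\ell$.

Finally, the $(n+1)$-windows of the $w^i_\Gamma$ span the common range, so their parameters span the whole parameter space of $\mathcal G'$. In particular, the vectors $(x'^i_t,u'^i_t,d'^i_t)$ span $\mathbb R^{n+q}$. Only the $n+q$ vectors with $0\le t\le\kappa_i$ can be nonzero, which proves (5). ∎

Choose a basis of $\mathcal C$. Let the columns of $U_p,Y_p,X_p$ be the samples of the basis signals at times $t=0,\dots,\kappa$, and let $Y_f,X_f$ hold the samples at times $t+1$.

**Theorem 11 (UIO from separate records).** Under Assumptions 1, 2 and 5, the records are informative if and only if
$$\dim\mathcal C=N. \tag{6}$$
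If (6) holds, the equation
$$X_f=T_1U_p+T_2Y_p+T_3Y_f+T_4X_p \tag{7}$$
has a solution with $T_4$ Schur stable, and every such solution makes (2) a UIO for all consistent plants.

If (6) fails, then $\mathcal G$ and some consistent plant satisfying Assumption 1 have bounded trajectories with the same $u$ and $y$ whose state difference does not tend to zero. Hence no estimator of any kind converges for both.

*Proof.* By Lemma 8, (6) is equivalent to $\mathcal C=\mathcal P$.

($\Leftarrow$) Let $\mathcal G'$ be consistent. By Lemma 10 it has a pulse basis $w'^i$ of widths $\kappa_i$. Let $\mathcal W'_{\Gamma_k}$ be the associated spaces. By (4), the $(n+1)$-windows of $w^i_{\Gamma_k}$ are windows of $\mathcal G'$, so Lemma 9 gives $\mathcal W_{\Gamma_k}\subseteq\mathcal W'_{\Gamma_k}$. The larger space has dimension at most $\min(q,|\Gamma_k|)$, so Assumption 5 forces equality.

Lemma 9 now gives $w'^i\in\mathcal C=\mathcal P$. By Lemma 8, every trajectory of $\mathcal G'$ is therefore a trajectory of $\mathcal G$.

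The matrices in (3) solve (7). Conversely, any solution of (7) satisfies (3) along every pulse in $\mathcal P$, and hence along every trajectory. The error $e=\hat x-x$ then obeys $e_{t+1}=T_4e_t$.

($\Rightarrow$) Suppose that $\omega=(v^\omega,x^\omega)\in\mathcal C\setminus\mathcal P$. In a pulse basis of $\mathcal G$, replace $w^1$ by $w^1+\varepsilon\omega$ and keep all $d^i$. For small $\varepsilon\neq0$, Lemma 8 yields a plant $\mathcal G'$ that satisfies Assumption 1.

Lemma 9 gives $\mathcal W'_{\Gamma_k}\subseteq\mathcal W_{\Gamma_k}$. Equality holds for small $\varepsilon$, because a nonzero minor stays nonzero. By Lemma 9 again, all windows of the $w^i_{\Gamma_k}$, of any length, are windows of $\mathcal G'$. Record $k$ is a combination of such windows, so $\mathcal G'$ is consistent.

Since $\Gamma_0$ contains $v$, we have $v^\omega=\sum_if_iv^i$ with rational $f_i$. Expanding the $f_i$ as Laurent series gives a trajectory $(v^\omega,\zeta)$ of $\mathcal G$ that vanishes in the remote past. By (3), $\zeta$ decays exponentially. Moreover $\delta=\zeta-x^\omega$ is nonzero, since $\omega\notin\mathcal P$.

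Choose $\theta\in(0,\pi)$ with $\delta(e^{-\mathrm i\theta})\ne0$, and put $f=\sum_{t\ge0}\cos(\theta t)\lambda^t$. The signal $f(v^1+\varepsilon v^\omega)$ is produced by $\mathcal G'$ with state $f(x^1+\varepsilon x^\omega)$, and by $\mathcal G$ with state $f(x^1+\varepsilon\zeta)$. Both trajectories are bounded, and the state difference $\varepsilon f\delta$ approaches a nonzero sinusoid. ∎

Equation (7) is the design equation of [1], [4]. Here it is applied to trajectories that were never recorded.

**Remark 12.** The index $\kappa$ can be read from an anchor record. By Lemma 10, the signals of width $\ell$ compatible with that record correspond to the pulses of width $\ell$. They form a space of dimension $q(\ell+1)-n$ exactly when $\ell\ge\kappa-1$.

**Remark 13.** The restriction to short signals is essential. Suppose there are two records, both anchors, with fewer than $q$ common channels. For large $\ell$, a dimension count gives a nonzero pulse of width $\ell$ that vanishes on those channels. Take this pulse on $\Gamma_0$ and zero on $\Gamma_1$. The resulting signal is compatible with both records, but it is not a trajectory. So the equality of compatible signals and trajectories, on which [1] relies, fails here even when (6) holds.

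## IV. Which Signals Must Be Logged Together

We now express (6) in terms of the sets $\Gamma_k$ alone. In this section $p>m_d$, $n\ge q$, and
$$\kappa=\lceil n/q\rceil,\qquad \beta=q\kappa-n\le q-1,\qquad N=q+\beta .$$
A record is *large* if it has more than $q$ channels. In particular, record $0$ is large. The *weight* $\nu_c$ of a channel $c$ is $\kappa+1$ for an input and $\kappa$ otherwise. It counts the free samples of that channel in a signal of width $\kappa$. For a partition of the large records into $s$ classes, $s_c$ denotes the number of classes in which $c$ is logged.

**Lemma 14.** A generic plant has $q-\beta$ controllability indices equal to $\kappa$ and $\beta$ equal to $\kappa-1$. Every set with more than $q$ channels is an anchor, and $H_\Gamma G_\Gamma$ has full row rank for every other set. In particular, Assumptions 1 and 5 hold.

*Proof.* Generically the first $n$ columns of the controllability matrix are independent, which gives the indices. The other claims say that certain matrices, polynomial in $(A,B,E,C)$, have full rank. So one example for each $\Gamma$ suffices.

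Let $H_\Gamma$ have $b$ rows and $G_\Gamma$ have $g$ columns. Then $|\Gamma|>q$ exactly when $b>g$. Choose $C$ so that $H_\Gamma$ has full rank. If $b\le g$, we can choose $G_\Gamma$ so that $H_\Gamma G_\Gamma$ has full row rank. If $b>g$ and $b\ge n$, any injective $G_\Gamma$ gives an anchor.

If $g<b<n$, use a basis $e_j$ in which the first $g+1$ rows of $H_\Gamma$ are the first $g+1$ coordinates. Take $G_\Gamma=[e_1\cdots e_g]$, $Ae_j=e_{j-1}$ for $j\ge g+2$, and $Ae_j=0$ otherwise. Then $H_\Gamma G_\Gamma$ is injective, and row $g+1$ reads the coordinates $g+1,\dots,n$ of $x_0$ in turn. So $\Gamma$ is an anchor.

Finally, the channels of $v$ form an anchor, so $CE$ is injective and $(\bar A,C)$ is observable. ∎

For such a plant, a record that is not large imposes no constraint on $\mathcal C$, by Lemma 9 and Remark 6. Let $M_c\in\mathbb R^{\nu_c\times N}$ map a pulse in $\mathcal P\cong\mathbb R^N$ to its channel $c$. By Lemma 10, $\mathcal C$ is isomorphic to the space of solutions $(\omega,\pi)$ of
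$$\omega_c=M_c\pi_k\qquad\text{for all large records }k\text{ and all }c\in\Gamma_k. \tag{8}$$

For unstructured matrices $M_c$, this is the static problem mentioned in the Introduction. Its solution is known in several forms [8], [9], [17]. We include a proof of the form we need.

**Lemma 15.** For generic matrices $M_c\in\mathbb R^{\nu_c\times N}$, there is a partition of the large records such that the solution space of (8) has dimension $Ns-\sum_c\nu_c(s_c-1)$.

*Proof.* Choose the $M_c$ so that (8) has maximal rank for every subfamily of records. Write its scalar equations as $\omega_\rho=\mu_\rho^\top\pi_k$. A linear dependency among them is an array $\sigma_{\rho k}$ such that
$$\textstyle\sum_k\sigma_{\rho k}=0\ \text{ for all }\rho,\qquad \sum_\rho\sigma_{\rho k}\mu_\rho=0\ \text{ for all }k .$$
The rank is locally constant, so every solution extends smoothly to nearby values of the $\mu_\rho$. Differentiating the equations with respect to $\mu_\rho$ and combining them with weights $\sigma$ gives $\sum_k\sigma_{\rho k}\pi_k=0$. Hence, for any linear functional $\varphi$, the array $\varphi(\pi_k)\sigma_{\rho k}$ is again a dependency.

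Put records $k$ and $l$ in the same class if $\pi_k=\pi_l$ in every solution. Choose a solution and a functional for which $\varphi(\pi_k)$ separates the classes. By iteration, we may multiply $\sigma_{\rho k}$ by any polynomial in $\varphi(\pi_k)$. Lagrange interpolation then shows that the restriction of a dependency to a class is a dependency.

Repeat the argument inside each class, using only its own equations, until no class splits. We obtain a partition in which each class alone has an $N$-dimensional solution space, and every dependency is a sum of dependencies within classes.

Now give each class its own copy of every $\omega_c$ that it uses. The new system has the same number of equations and the same dependencies as (8), hence the same rank. Its solution space has dimension $Ns$, and its number of unknowns exceeds that of (8) by $\sum_c\nu_c(s_c-1)$. ∎

**Theorem 16 (Informative recording patterns).** Let $p>m_d$ and $n\ge q$, let $\mathcal G$ be generic, and let Assumption 2 hold. If the records are informative, then every partition of the large records satisfies
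$$\sum_c\nu_c(s_c-1)\ \ge\ N(s-1), \tag{9}$$
where the sum runs over all channels. The converse holds in each of the following cases:

- (a) $\beta<\kappa$, which includes all $n>(q-1)^2$ and all multiples $n$ of $q$;
- (b) at most two records are large.

For $s=1$, condition (9) says that every channel appears in a large record.

*Proof.* ($\Rightarrow$) Require $\pi_k$ to be constant on each class. Then (8) has $Ns+\sum_c\nu_c$ unknowns and $\sum_c\nu_cs_c$ equations. If (9) fails, then $\dim\mathcal C>N$, and Theorem 11 applies.

($\Leftarrow$) Parametrize each $\pi_k$ by its inputs on $[0,\kappa]$, and add the equations $x_{\kappa+1}=0$. System (8) then has coefficients polynomial in $(A,B,E,C)$. It therefore suffices to find one plant for which its solution space has dimension at most $N$.

Consider a plant with a pulse basis of the widths in Lemma 14. A basis of $\mathcal P$ consists of the $q-\beta$ pulses of width $\kappa$, the $\beta$ pulses of width $\kappa-1$, and the delays of the latter. In this basis,
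$$M_c=[\,P_c\quad J_0Q_c\quad J_1Q_c\,],\qquad J_0=\begin{bmatrix}I\\0\end{bmatrix},\quad J_1=\begin{bmatrix}0\\I\end{bmatrix}, \tag{10}$$
where $P_c\in\mathbb R^{\nu_c\times(q-\beta)}$ and $Q_c\in\mathbb R^{(\nu_c-1)\times\beta}$ list the samples of channel $c$.

By part 3 of Lemma 8, generic matrices $P_c,Q_c$, together with generic signals $d^i$, come from a plant. The bound on the dimension is a Zariski-open condition on $P_c,Q_c$. So it suffices to satisfy it with one family of the form (10).

*Case (a).* Take generic unstructured matrices $[\,M_c^{*}\ \ M_c^0\ \ M_c^1\,]$, partitioned as in (10). By Lemma 15 and (9), they give dimension at most $N$. If $\beta=0$, they already have the form (10).

Otherwise, since $\beta\le\nu_c-1$, we can append columns to $M_c^0$ and $M_c^1$ to obtain a generic pencil of size $\nu_c\times(\nu_c-1)$. Its Kronecker form is the single block $(J_0,J_1)$ [18]. Hence there are an invertible $S_c$ and a matrix $Q_c$ with $S_cM_c^0=J_0Q_c$ and $S_cM_c^1=J_1Q_c$. Left multiplication by $S_c$ gives the form (10). It does not change the dimension of the solution space of (8).

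*Case (b).* By (9), all channels appear in large records. We may assume that exactly two records are large and that $\beta>0$, so $\kappa\ge2$. By (9), their common channels have total weight $D\ge N$. We must choose the matrices of these channels so that no nonzero $\pi=(h,g_0,g_1)$ is annihilated by all of them.

If $h\ne0$, or if $g_0$ and $g_1$ are independent, the map $(P_c,Q_c)\mapsto M_c\pi$ is onto. Such a $\pi$ imposes $D$ independent conditions on the matrices. Its direction ranges over a set of dimension $N-1<D$.

Otherwise $\pi=(0,\gamma_0g,\gamma_1g)$ with $g\neq0$. Since $\gamma_0J_0+\gamma_1J_1$ is injective, $M_c\pi=0$ means $Q_cg=0$. This imposes $\sum(\nu_c-1)\ge D/2\ge N/2>\beta$ conditions. The direction of $g$ ranges over a set of dimension $\beta-1$.

In both cases the excluded matrices form a semialgebraic set of positive codimension, so a suitable choice exists. ∎

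**Corollary 17.** Let $p>m_d$ and $n>(q-1)(2q-1)$, let $\mathcal G$ be generic, and let Assumption 2 hold. Join two large records if they have a channel in common. The records are informative if and only if the large records cover all channels and the resulting graph is connected. For $q\ge2$, this equivalence fails at $n=(q-1)(2q-1)$.

*Proof.* We have
$$q\kappa=n+\beta>(q-1)(q+\beta)+\beta=q(N-1).$$
Thus $\nu_c\ge\kappa\ge N>\beta$, and case (a) applies. Coverage and connectivity give $s_c\ge1$ and $\sum_c(s_c-1)\ge s-1$, which imply (9). Conversely, (9) with $s=1$ gives coverage, and (9) for the connected components gives connectivity.

At $n=(q-1)(2q-1)$ we have $\kappa=2q-2$ and $N=2q-1$. Let $\Gamma_0$ consist of $v$, and let $\Gamma_1$ consist of the states and one output. These records cover all channels and are connected, but they violate (9). ∎

**Remark 18.** In the setting of Corollary 17, a laboratory logger with $q+1$ channels is enough. One channel stays on a fixed input or output, while the others move across the states in $\lceil n/q\rceil$ runs. A logger with $q$ channels is never enough, however many runs are made.

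For smaller orders, cycles matter. Take $n=p=3$, $m=0$ and $m_d=2$, so that $N=3$ and all weights equal $2$. Let subscripts denote components. For a generic plant, the records $\{y_1,y_2,y_3\}$ and $\{y_1,x_1,x_2,x_3\}$ are not informative. The records $\{y_1,y_2,y_3\}$, $\{y_1,x_1,x_2\}$ and $\{y_2,x_2,x_3\}$ are informative, although none contains the whole state.

## V. Separate Records in DC Microgrids

We return to the generation unit studied in [1]. Its state consists of the voltage, the filter current and a controller integrator. Its inputs are the total load and line current, and the corrected voltage reference. The continuous-time matrices are
$$A_c=\begin{bmatrix}0&1/C_t&0\\ \gamma_1&\gamma_2&\gamma_3\\-1&0&0\end{bmatrix},\qquad E_c=\begin{bmatrix}-1/C_t&0\\0&0\\0&1\end{bmatrix},$$
where $\gamma_1=(k_1-1)/L_t$, $\gamma_2=(k_2-R_t)/L_t$ and $\gamma_3=k_3/L_t$. We take controller gains in the range of [19]:
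$$k_1<1,\qquad k_2<R_t,\qquad 0<k_3<(k_1-1)(k_2-R_t)/L_t. \tag{11}$$

As in [1], the model is discretized exactly, with inputs held over a period $T_s$. Assume that no two eigenvalues of $A_c$ differ by a nonzero integer multiple of $2\pi\mathrm i/T_s$. Sampling then preserves controllability [20] and the rank of the input matrix. The indices are $(2,1)$, so $\kappa=2$ and $N=3$.

Suppose that the installed sensors deliver $y=Cx$, where $C$ is an unknown invertible calibration matrix. One record contains the known inputs and $y$. A second record, from a separate test, contains the calibrated states and one channel of the first. Both satisfy Assumption 2, and both are anchors. By Theorem 11 and Lemma 10, they are informative exactly when no nonzero pulse of width $2$ vanishes on the common channel.

If the common channel is an output, it imposes two equations on a three-dimensional space. The records are then never informative, whatever the electrical parameters.

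Now treat the corrected reference as a known input, and let it be the common channel. A pulse with $u=0$ satisfies $A^2Ed_0+AEd_1+Ed_2=0$, where $E$ is the sampled load column. So the records are informative exactly when the unit is controllable from the load. With $e_1$ the first coordinate vector,
$$\det[\,e_1\ \ A_ce_1\ \ A_c^2e_1\,]=\gamma_1\gamma_2-\gamma_3,$$
which is positive by (11). Hence logging the reference in both experiments suffices for every controller in this range. The reference waveforms may differ between the experiments, and the load is never logged. The procedure determines $C$, so the reference need not be transmitted in real time.

## VI. Conclusions and Perspectives

Under Assumptions 1, 2 and 5, we characterized when separate experiments determine a UIO and showed how to compute it. For generic plants with $p>m_d$ and $n>(q-1)^2$, the characterization is a partition inequality. For $n>(q-1)(2q-1)$ it becomes coverage and connectivity.

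One case remains open. When $\beta\ge\kappa$ and three or more records are large, we proved that (9) is necessary but not that it is sufficient. This concerns finitely many orders for each $q$, and test (6) still decides each instance. The extension to noisy records is also open.
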